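# Heavy Tails and the Limits of Bayesian Deconvolution of a Symmetric Unimodal Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Su et al. (2020) proved posterior consistency for deconvolution of a symmetric unimodal density, using a mixture of uniforms whose mixing density is a Dirichlet process mixture of Gammas with a common shape. We determine how far this theory extends. We take homoscedastic Laplace ($q=1$) or Normal ($q=2$) errors, and a base measure that has a right tail of type $\exp(-\mu^a)$ and is not too thin at zero. Over bounded targets with tail probabilities $O(x^{-s})$, $s>1$, Wasserstein consistency has the critical order
$$k^*=s-\frac{s}{s+a}\min\Big\{a,\ q,\ \max\Big(\frac s3,\frac{2s}{s+3}\Big)\Big\}.$$
The posterior is consistent in every order below $k^*$. For an explicit target, its moments of order between $k^*$ and $s$ diverge polynomially in the sample size, although the true moments are finite. We also show that almost sure $L_1$ consistency at a bounded target holds if and only if $E|X|^{a/(1+a)}<\infty$. Finally, when the target is bounded with tails of exact order $x^{-s}$, $s>1$, the exponent of the Hellinger contraction rate is at most $s/(2s+2a)$.

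**Some Key Words:** Deconvolution; Dirichlet process; Heavy tails; Posterior inconsistency; Wasserstein distance

**Short title:** Limits of Unimodal Deconvolution

## 1 Introduction

Suppose we observe independent copies of $W=X+U$, where $U$ has a known density and the density $f_0$ of $X$ is symmetric and unimodal about zero. Su, Bhattacharya, Zhang, Chatterjee and Carroll (2020) use this model for genetic effect sizes, whose distribution is expected to be sharply peaked and heavy-tailed. They write $f_0$ as a mixture of uniforms and give the mixing density a Dirichlet process mixture of Gammas prior, with a common shape $z$.

Their theory pairs a target that may have polynomial tails with a base measure that has much lighter tails. It assumes a smooth mixing density, and more than four moments for Normal errors or more than two for Laplace errors. They prove Hellinger consistency for the density of $W$. They also prove consistency for $f_0$ in the Wasserstein distance $\mathcal W_2$ when the tail exponents of the target and the base measure are large enough, and remark that the argument extends to $\mathcal W_k$. We ask which of these tail restrictions are real.

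Our main result identifies a critical order $k^*$ for $\mathcal W_k$ consistency over bounded targets with tail probabilities $O(x^{-s})$, $s>1$. It is strictly smaller than $s$. One might expect a light-tailed prior to underestimate moments, but the failure goes the other way. The posterior cannot afford many distant atoms. It assigns all the moderately large observations to one atom, and at our explicit target the largest observations pull that atom far out. For example, with a Gamma base measure and $s=5/2$, the posterior is $L_1$ consistent at this target while the posterior value of $\operatorname{var}(X)$ tends to infinity.

We prove two companion results. The first is a necessary and sufficient moment condition for almost sure $L_1$ consistency at a bounded target, with no smoothness assumption. The second gives lower bounds on the Hellinger rate. The rate in the proof of Su et al. deteriorates as the base measure becomes lighter, and our bounds show that the posterior itself has this defect.

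Wasserstein contraction of mixing distributions has been studied by Nguyen (2013), Gao and van der Vaart (2016), Rousseau and Scricciolo (2023) and Bariletto et al. (2026), through inversion inequalities that give upper bounds. Bochkina and Rousseau (2017) obtain near-optimal rates for Gamma mixtures with a polynomially tailed base measure. Li, Lin and Dunson (2019) show that many mixture priors are inconsistent for the tail index, which does not determine the behavior of posterior moments.

Closest to our main result is Chae, De Blasi and Walker (2021). Under the Kullback–Leibler condition, they show that $\mathcal W_k$ consistency is equivalent to consistency of the $k$th moment. Their examples of failure use two-point priors that change with $n$, and their moment bound for Dirichlet mixtures assumes a sub-Gaussian truth. We know of no earlier determination of the critical order for a fixed Dirichlet mixture prior.

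Our proofs compare configurations of the latent variables by splitting, merging and moving clusters. Comparisons of partitions were used by Miller and Harrison (2014) for the number of components. The partition representation is also used in arXiv:2612.37389 to prove consistency of Gaussian mixtures under Kullback–Leibler support. Deriving rate lower bounds from small prior mass follows Castillo (2008). What is special to mixtures of uniforms is that a wide component can absorb a narrow one at a logarithmic cost per observation.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The remaining proofs are in the Appendix.

## 2 Model Specification

The error density is $\psi(u)\propto\exp(-|u/\sigma|^q)$, with $\sigma$ known and $q\in\{1,2\}$. Let $V\sim\mathrm{Unif}(-1,1)$, let $Y_z$ be Gamma with shape $z\ge1$ and mean one, and put $Y_\infty=1$. For a probability measure $G$ on $(0,\infty)$, let $f_{z,G}$ be the density of $\mu Y_zV$, where $\mu\sim G$ and the factors are independent. Write
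$$p_{z,G}=\psi*f_{z,G},\qquad K_{z,\mu}=p_{z,\delta_\mu}.$$
All these densities are symmetric and unimodal.

The true density $f_0$ is always assumed symmetric and unimodal, so $f_0=f_{\infty,G_0}$ for some $G_0$ (Feller, 1971). The data $W_1,\dots,W_n$ are independent with density $p_0=\psi*f_0$ and law $P_0$.

The model analyzed by Su et al. is
$$W_i\mid z,\mu_i\sim K_{z,\mu_i},\qquad \mu_i\mid G\sim G,\qquad G\sim\mathrm{DP}(m,D),\qquad z\sim\Pi_z,$$
with $z$ and $G$ independent. We abbreviate $f=f_{z,G}$ and $p=p_{z,G}$, and write $\Pi_n$ for the joint posterior of $(z,G,\mu_1,\dots,\mu_n)$.

## 3 Theoretical Analysis

### 3.1 Notation and Conditions

Put $h^2(p,p_0)=\int(\sqrt p-\sqrt{p_0})^2$ and $M_k(f)=\int|x|^kf(x)\,dx$. Positive constants $c,C$ may change from line to line and never depend on $n$, $z$ or $G$. Events hold *with high posterior probability* (w.h.p.) if their $\Pi_n$-probability tends to one $P_0$-almost surely.

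**Condition 1.** (i) For some $a>0$, the base measure $D$ has a density $d$ such that, for all $\mu>0$,
$$d(\mu)\ge\exp\{-C(\mu^a+\mu^{-1})\},\qquad D(\mu,\infty)\le C\exp(-c\mu^a).$$
(ii) $\Pi_z$ is a probability on $(1,\infty)$ that charges every open subinterval, and $\Pi_z[x,2x]\ge e^{-Cx}$ for large $x$.

**Condition 2.** The density $f_0$ is bounded, and $\Pr(|X|>x)\lesssim x^{-s}$ for some $s>1$.

**Condition 2′.** Condition 2 holds, and also $\Pr(|X|>x)\gtrsim x^{-s}$ for $x\ge1$.

Condition 1 contains Condition 3 of Su et al. with $a_1=a_1'=a$ and $a_0\le1$. It covers Gamma and inverse Gaussian ($a=1$), half-Normal ($a=2$) and Weibull base measures. The tail bounds in Conditions 2 and 2′ pass from $X$ to $W$ and to $G_0$.

The results involve the following exponents:
$$\beta=\min\Big(2,\frac{s+1}2\Big),\qquad \kappa_0=\frac s{\beta+1},\qquad \kappa=\min(a,q,\kappa_0),$$
$$\zeta=\frac{\kappa_0}{s+(a-\kappa_0)_+},\qquad \tau_0=\frac1{s+a},\qquad \tau=\frac1{s+a-\kappa},\qquad k^*=\frac{s\tau_0}{\tau}.$$
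Note that $\tau_0<\tau\le1/s$ and $\kappa\tau\le\zeta\le1/(\beta+1)$.

### 3.2 A Necessary and Sufficient Condition for Consistency

**Theorem 1.** Assume Condition 1 and let $\gamma=a/(1+a)$.

(i) If $E|X|^\gamma<\infty$, then $\|f-f_0\|_1\le\epsilon$ w.h.p. for every $\epsilon>0$.

(ii) If $E|X|^\gamma=\infty$, then almost surely the posterior of $z$ converges to the point mass at $1$ along a subsequence. If also $f_0$ is bounded, there is $\eta>0$ such that $\limsup_n\Pi_n\{h(p,p_0)\ge\eta\}=1$ almost surely.

The proof is in Appendix A.2. Since $h^2(p,p_0)\le\|f-f_0\|_1$, the same criterion governs the observed and the latent density. At a Student $t_\nu$ target, almost sure consistency holds exactly when $\nu>a/(1+a)$.

**Remark 1.** The usual route through Kullback–Leibler support (Schwartz, 1965; Wu and Ghosal, 2008) cannot reach this threshold, because Dirichlet process tails are too thin (compare Doss and Sellke, 1982). Almost surely under the prior, for large $j$ the $j$th stick-breaking atom is at most $(\log j)^{2/a}$, and the weight left after $j$ atoms is at most $e^{-cj}$. Lemma A.1(d), with $j=\lceil|w|\rceil$, gives $-\log p(w)\gtrsim|w|/(\log|w|)^{2/a}$ for large $|w|$. For $b<1$, the entropy inequality gives
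$$E|W|^b\le \mathrm{KL}(p_0,p)+\log\int e^{|w|^b}p(w)\,dw,$$
and the last integral is finite. So for $\gamma<\nu<1$ the posterior is consistent at $t_\nu$, although $\mathrm{KL}(p_0,p)=\infty$ for prior-almost every $p$.

### 3.3 Contraction Rates for the Observed Density

Our extremal target $f_s^\circ=f_{\infty,G_0}$ is a staircase with steps at the powers of two, smoothed when $s\le3$:
$$G_0\propto\sum_{j\ge0}2^{-js}\delta_{2^j}\quad(s>3),\qquad
\frac{dG_0}{d\theta}\propto\frac{\theta^2}{1+\theta^2}\sum_{j\ge0}2^{-js}e^{-|\theta-2^j|}\quad(1<s\le3).\tag{1}$$
It satisfies Condition 2′ and depends on neither the prior nor the error law. The next lemma, proved in Appendix A.4, says that fitting it requires a large shape.

**Lemma 1.** If $f_0=f_s^\circ$, then $h^2(p_{z,G},p_0)\ge cz^{-\beta}$ for all $z\ge1$ and all $G$.

**Theorem 2.** Assume Condition 1 and fix $\delta>0$.

(i) Under Condition 2, $h^2(p,p_0)\le n^{-\beta\zeta+\delta}$ w.h.p.

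(ii) Under Condition 2′, $h^2(p,p_0)\ge n^{-s/(s+a)-\delta}$ w.h.p.

(iii) If $f_0=f_s^\circ$ and $\kappa_0<\min(a,q)$, then $h^2(p,p_0)\ge n^{-\beta\zeta-\delta}$ w.h.p., so the exponent in (i) is exact.

The proof is in Appendices A.3 and A.6. Part (ii) applies however smooth the target is, and in particular to the $t_5$ density simulated by Su et al. For Normal errors, the unconstrained nonparametric maximum likelihood estimator achieves squared Hellinger error $n^{-s/(s+1)}$ up to logarithms (Zhang, 2009). When $a>1$, the posterior is therefore polynomially slower at every target satisfying Condition 2′.

### 3.4 The Critical Order for the Latent Density

Let $\mu_*=\max_i\mu_i$ and $N(y)=\#\{i:\mu_i>y\}$. The following description of the posterior tail is proved in Appendix A.5.

**Lemma 2.** Assume Conditions 1 and 2, and fix $r\in(1,s)$ and $\delta>0$. The following hold w.h.p.

(i) $N(y)\le Cny^{-r}$ for all $1\le y\le n^{\tau_0}$.

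(ii) $\mu_*\le n^{\tau+\delta}$.

(iii) Every $\mu_i$ larger than $n^{\tau_0+\delta}$ equals $\mu_*$.

(iv) If $f_0=f_s^\circ$, then $\mu_*\ge n^{\tau-\delta}$ and $G\{\mu_*\}\ge n^{-s\tau_0-\delta}$.

Informally, an atom near $x$ costs $x^a$ in log prior probability and serves about $nx^{-s}$ observations. These balance at $x=n^{\tau_0}$, so only the outermost atom survives beyond that point. That atom is worth more than the others, because each observation it fails to cover costs about $\min(z,x^q)$. It moves out to $n^\tau$, carrying the weight of the whole tail beyond $n^{\tau_0}$.

The three terms in $\kappa$ are the three ways this movement can stop. The data may run out, the outliers may be attributed to the error, or the posterior may accept a smaller $z$.

**Theorem 3.** Assume Condition 1, and let $s>1$ and $k\ge1$.

(i) If $k<k^*$, then for every $f_0$ satisfying Condition 2 and every $\epsilon>0$, $\mathcal W_k(f,f_0)\le\epsilon$ w.h.p.

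(ii) If $k^*<k<s$ and $f_0=f_s^\circ$, then $M_k(f_0)<\infty$, but for every $\delta>0$, w.h.p.
$$n^{\tau(k-k^*)-\delta}\le M_k(f)\le n^{\tau(k-k^*)+\delta}.$$
The same bounds hold for $\mathcal W_k^k(f,f_0)$.

*Proof.* Since $1\le EY_z^k\le C$ uniformly in $z\ge1$, we have $M_k(f)\asymp\int\mu^k\,dG$. Given $z$, the $\mu_i$ and the data, $G$ is a Dirichlet process with parameter measure $mD+\sum_i\delta_{\mu_i}$. Take $k<r<s$. On the events in Lemma 2(i) and (ii), the conditional mean of $M_k(f)$ is at most a constant times
$$1+\frac1n\sum_i\mu_i^k\lesssim1+\int_1^{n^{\tau_0}}y^{k-1}\frac{N(y)}n\,dy+\mu_*^k\frac{N(n^{\tau_0})}n\lesssim1+n^{k(\tau+\delta)-r\tau_0}.\tag{2}$$

For (i), apply (2) with some $k'\in(k,k^*)$ in place of $k$, with $r$ near $s$ and $\delta$ small. This gives $\limsup_n\Pi_n\{M_{k'}(f)>L\}\le C/L$ for every $L$. Theorem 6.15 of Villani (2009) gives the first inequality below, and Hölder's inequality gives the second:
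$$\mathcal W_k^k(f,f_0)\le2^{k-1}\int|x|^k|f-f_0|\le2^{k-1}\|f-f_0\|_1^{1-k/k'}\{M_{k'}(f)+M_{k'}(f_0)\}^{k/k'}.$$
Now use Theorem 1(i) and let $L\to\infty$.

For (ii), note that $k\tau-s\tau_0=\tau(k-k^*)$. The upper bound follows from (2) and Markov's inequality. The lower bound follows from $M_k(f)\gtrsim\mu_*^kG\{\mu_*\}$ and Lemma 2(iv). Finally, $|\mathcal W_k(f,f_0)-M_k(f)^{1/k}|\le M_k(f_0)^{1/k}$. ∎

### 3.5 Consequences for Variance and Kurtosis

If $s\ge3$, then $\kappa\le\min(a,s/3)$, so $k^*\ge3s/4>2$ for every $a$. The tail condition of Su et al. for Normal errors gives $s=\rho_1+2>4$. Under our Condition 1, their $\mathcal W_2$ theorem therefore holds for bounded targets without smoothness and without requiring the tail exponents to be large.

For Laplace errors they allow any $s>2$, and some further restriction is needed. When $a=1$ and $s\le3$, for either error law,
$$k^*=\frac{s(s^2+2s+3)}{(s+1)(s+3)}.$$
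Thus the critical tail index for $\mathcal W_2$ is the positive root $s_0\approx2.69$ of $s^3-5s-6=0$.

Take Laplace errors, $2<s<s_0$, $f_0=f_s^\circ$ and $d(\mu)\propto e^{-\mu-1/\mu}$, with any $\Pi_z$ that they allow. Their Conditions 1, 2′ and 3 all hold. For their smoothness condition, take $\Delta=1$, $\varpi=0$, and $L(\theta)$ a multiple of the second sum in (1). The required integral is then a multiple of $\int(1+\theta^2)L(\theta)\,d\theta$, which is finite since $s>2$. Nevertheless, the posterior value of $\operatorname{var}(X)$ diverges, while the estimator $n^{-1}\sum W_i^2-EU^2$ is consistent.

For a Normal example, take a half-Normal base measure and $f_0=f_5^\circ$. The Hellinger rate is $n^{-5/16+o(1)}$ and $k^*=80/21<4$. The posterior is consistent for the variance, but its kurtosis diverges although the true kurtosis is finite.

## 4 Discussion

Under Condition 1, the $L_1$ and Wasserstein forms of consistency have different thresholds, and both depend on the base measure. A very light base measure helps with moments, since $k^*\to s$ as $a\to\infty$, but it sends the Hellinger exponent to zero. Letting $a\to0$ also gives $k^*\to s$, and it sends $\gamma$ to zero and $\beta\zeta$ to $\beta/(\beta+1)$. For heavy-tailed effect sizes, the results therefore favor small $a$.

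We have not settled the boundary case $k=k^*$. For $s>3$ our extremal mixing distribution is discrete, so smoothness assumptions may raise the critical order there. The results concern the common-shape prior in the theory of Su et al. They do not cover heteroscedastic errors, or the finite mixture with separate shapes used in their computations.

## References

Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1.

Bochkina, N. and Rousseau, J. (2017). Adaptive density estimation based on a mixture of Gammas. *Electron. J. Stat.* 11.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.

Chae, M., De Blasi, P. and Walker, S. G. (2021). Posterior asymptotics in Wasserstein metrics on the real line. arXiv:2003.05599.

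Doss, H. and Sellke, T. (1982). The tails of probabilities chosen from a Dirichlet prior. *Ann. Statist.* 10.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Gao, F. and van der Vaart, A. (2016). Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. *Electron. J. Stat.* 10.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Li, C., Lin, L. and Dunson, D. B. (2019). On posterior consistency of tail index for Bayesian kernel mixture models. *Bernoulli* 25.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* 15.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41.

*Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support* (2026). arXiv:2612.37389.

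Rousseau, J. and Scricciolo, C. (2023). Wasserstein convergence in Bayesian and frequentist deconvolution models. arXiv:2309.15300.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Su, Y., Bhattacharya, A., Zhang, Y., Chatterjee, N. and Carroll, R. J. (2020). Nonparametric Bayesian deconvolution of a symmetric unimodal density. arXiv:2002.07255.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* 2.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* 19.

## Appendix

### A.1 Preliminary Bounds

Let $\ell(y)=y-1-\log y$ and $c_z=z^ze^{-z}/\Gamma(z)\asymp\sqrt z$. The density of $Y_z$ is $c_zy^{-1}e^{-z\ell(y)}$, which is at least $c\sqrt z$ on $[1,1+z^{-1/2}]$. Chernoff's bound for either tail of $Y_z$ at $y$ is $e^{-z\ell(y)}$, and $\ell(y)\ge y/8$ for $y\ge2$. The density of $Y_zV$ is
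$$\phi_z(x)=\frac{c_z}2\int_{|x|}^\infty y^{-2}e^{-z\ell(y)}\,dy.$$

**Lemma A.1.** Let $z\ge1$ and $\eta\in(0,1)$. The constants in (c) and (e) depend on $\eta$.

(a) $\mu K_{z,\mu}(w)$ is nondecreasing in $\mu$.

(b) For $\mu\ge1$,
$$K_{z,\mu}(w)\ge c\mu^{-1}\exp\{-C\min(z|w|/\mu,|w|^q)\,I(|w|>\mu/2)\}.$$

(c) If $z\ge1+\eta$, then $K_{z,\mu}\le C/\mu$.

(d) If $x\ge\max(8\mu,1)$, then $K_{z,\mu}(x)$ and $\int_{|w|>x}K_{z,\mu}$ are at most $C\exp\{-c\min(zx/\mu,x^q)\}$.

(e) If $1<z'<1+\eta$ and $z\ge1+2\eta$, then $\phi_z(x)\le Ce^{-c|x|}\phi_{z'}(x)$.

*Proof.* We have $\mu K_{z,\mu}(w)=\int\psi(w-x)\phi_z(x/\mu)\,dx$. This gives (a). It also gives (c), since $\phi_z(0)=z/\{2(z-1)\}$.

The lower bound on the density of $Y_z$ gives $\phi_z(1)\ge c$. Integrating over $[x,x+1]$ gives $\phi_z(x)\ge ce^{-3zx}$ for $x\ge1$. Part (b) follows by restricting the convolution to $|w-x|\le1/2$, or to $|x|\le1$ for the term $|w|^q$.

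For (d), unimodality bounds both quantities by $\int_{|w|>x/2}K_{z,\mu}$. This is at most $\Pr\{Y_z>x/(4\mu)\}+\Pr(|U|>x/4)$.

For (e), the preceding bounds on $\phi_z$ cover $|x|\le2$. For $y\ge2$, the ratio of the integrands defining $\phi_z$ and $\phi_{z'}$ is at most $C\sqrt z\,e^{-czy}\le Ce^{-cy/2}$. ∎

Let $\mathcal L_n(z)$ be the expectation of $\prod_ip_{z,G}(W_i)$ over $G\sim\mathrm{DP}(m,D)$.

**Lemma A.2.** If $H=\sum_{j=1}^J\pi_j\delta_{u_j}$ is a probability with $J\le n$, and $n\ge2$, then
$$\mathcal L_n(z)\ge\exp\Big\{-C\sum_j(\log n+u_j^a+u_j^{-1})\Big\}\prod_ip_{z,H}(W_i).$$

*Proof.* For $j\le J$, require the $j$th stick-breaking atom to lie in $[u_j,u_j(1+1/n)]$ and its weight $\nu_j$ to lie in $(1-1/n)\pi_j+[0,1/(2nJ)]$. On this box the joint density of the weights is at least $m^J(1-\sum_{j\le J}\nu_j)^m\ge m^J(2n)^{-m}$. With Condition 1(i), the event has probability at least the displayed exponential factor. On it, Lemma A.1(a) gives $p_{z,G}\ge\frac{n-1}{n+1}p_{z,H}$, which costs only a constant in the likelihood. ∎

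**Lemma A.3.** If $p_{z_j,G_j}\to p_0$ weakly, then $\|f_{z_j,G_j}-f_0\|_1\to0$ and $(G_j)$ is tight on $(0,\infty)$. If $f_0$ is bounded, there is $\eta>0$ such that $h(p_{z,G},p_0)\ge\eta$ for all $G$ and all $z\le1+\eta$.

*Proof.* The characteristic function $\widehat\psi$ has no zeros, so the latent laws converge weakly. Their distribution functions are concave on $(0,\infty)$, so their densities converge almost everywhere, and in $L_1$ by Scheffé's lemma. Tightness follows from $\log\mu=\log|X|-\log|Y_zV|$, since both terms on the right are tight.

If the last claim failed, there would be such a sequence with $z_j\to1$. Passing to a subsequence gives $f_0=f_{1,G}$ for some $G$. This density is unbounded because $\phi_1(0+)=\infty$. ∎

We use the standard argument of Schwartz (1965) in the following form. Suppose that $\sum e^{-b_n}<\infty$ and, almost surely for large $n$,
$$\int\mathcal L_n(z)\,\Pi_z(dz)\ge e^{-b_n}\prod_ip_0(W_i).\tag{A.1}$$
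Then $\Pi_n(E_n)\to0$ almost surely if $E_n$ has prior probability at most $e^{-3b_n}$, or can be tested against $p_0$ with both error probabilities at most $e^{-3b_n}$. This follows from Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma. In the first case $E_n$ may involve the $\mu_i$.

### A.2 Proof of Theorem 1

Write $S_n=\sum_i|W_i|$. Note that $E|X|^\gamma$ and $E|W|^\gamma$ are finite together.

*Part (i).* Fix $\epsilon\in(0,1/2)$. Let $\rho(w)=c\epsilon(1+|w|)^{-2}$, with $c$ a small constant depending only on $\psi$. Choose $R$ such that
$$E[\log^+(p_0/\rho)(W);\ |W|>R]<\epsilon.$$
Since $\psi$ is bounded and Lipschitz, weak convergence of latent laws gives uniform convergence of observed densities. Hence there are a finitely supported $H_0$ and a $z_0>1$ with $p_{z,H_0}\ge(1-\epsilon)p_0$ on $[-R,R]$ for all $z\in[z_0,2z_0]$.

Let $T=2^J$ be the largest power of two below $(\epsilon n)^{1/a}$. Let $H$ put mass $\epsilon2^{-j-1}$ at $2^j$ for $0\le j\le J$, and distribute the rest according to $H_0$. Apply Lemma A.1(b) to the smallest $2^j\ge2|w|$, or to $T$ if there is none. This gives $p_{z,H}(w)\ge\rho(w)e^{-Cz_0|w|/T}$. Thus, uniformly over $z\in[z_0,2z_0]$ and almost surely for large $n$,
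$$\sum_i\log(p_0/p_{z,H})(W_i)\le6\epsilon n+Cz_0S_n/T.$$
The Marcinkiewicz–Zygmund strong law gives $S_n=o(n^{1/\gamma})=o(n^{1+1/a})$, so the last term is $o(n)$.

The sum in Lemma A.2 is at most $C\epsilon n+O(\log^2n)$, with $C$ free of $\epsilon$. Therefore (A.1) holds with $b_n$ any positive multiple of $n$. By Hoeffding's inequality, the complement of a weak neighborhood of $p_0$ has tests with exponentially small errors. The posterior is thus weakly consistent, and Lemma A.3 gives (i).

*Part (ii).* Take $z,z'$ as in Lemma A.1(e). For a set $B$ of $b\ge1$ indices, put
$$S=\sum_{i\in B}|W_i|,\qquad I_z(B)=\int\prod_{i\in B}K_{z,\mu}(W_i)\,D(d\mu).$$
We claim that
$$I_z(B)\le e^{Cb-cS^\gamma}I_{z'}(B).\tag{A.2}$$
If $S^\gamma\le b$, this follows from $K_{z,\mu}\le CK_{z',\mu}$. Otherwise let $t=S^{1/(1+a)}\ge1$, so that $t^a=S/t=S^\gamma>b$. Integrating Lemma A.1(b) over $\mu\in[t,2t]$ gives $I_{z'}(B)\ge t^{-b}e^{-CS^\gamma}$. Write
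$$I_z(B)=\iint\prod_{i\in B}\psi(W_i-x_i)\mu^{-1}\phi_z(x_i/\mu)\,dx\,D(d\mu),$$
and split the domain into three parts, with $A$ a large constant.

1. Where $\mu>At$, Lemma A.1(c) bounds the integral by $(C/t)^be^{-cA^aS^\gamma}\le e^{-S^\gamma}I_{z'}(B)$.
2. Where $\sum|x_i|\le S/2$, the bound $\psi(u)\le Ce^{-c|u|}$ gives at most $C^be^{-cS/2}$. This is at most $Ce^{-S^\gamma}I_{z'}(B)$, because $b\log t\le S^\gamma\log S$.
3. On the rest, Lemma A.1(e) gives at most $C^be^{-cS/(2At)}I_{z'}(B)$.

This proves (A.2).

Now $\mathcal L_n(z)$ is an average over partitions of $\prod_BI_z(B)$, with weights free of $z$. Since $x^\gamma$ is subadditive, $\mathcal L_n(z)\le e^{Cn-cS_n^\gamma}\mathcal L_n(z')$. Hence, for any data,
$$\Pi_n(z\ge1+2\eta)\le e^{Cn-cS_n^\gamma}/\Pi_z(1,1+\eta).$$
If $E|W|^\gamma=\infty$, the second Borel–Cantelli lemma gives $\limsup S_n^\gamma/n=\infty$ almost surely. This proves the first assertion, and Lemma A.3 gives the second. ∎

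### A.3 The Marginal Likelihood and Theorem 2(i)

Assume Conditions 1 and 2. For each $r<s$, almost surely for large $n$,
$$\sum_i|W_i|^r\le Cn.\tag{A.3}$$

**Lemma A.4.** For large $z$, $h^2(p_{z,G_0},p_0)\lesssim z^{-\beta}(\log z)^s$.

*Proof.* Put $J_t=K_{\infty,t}$ and $\psi_\pm(w)=\psi(w\pm t)$. Differentiating $2tJ_t(w)=\int_{-t}^t\psi(w-x)\,dx$ in $t$ gives, almost everywhere,
$$t\dot J_t=\tfrac12(\psi_++\psi_-)-J_t,\qquad t^2\ddot J_t=\tfrac t2(\psi_+'-\psi_-')-(\psi_++\psi_-)+2J_t.$$
Let $\|g\|_\theta^2=\int g^2/J_\theta$, and suppose $|t-\theta|\le1$. For either sign,
$$J_\theta(w)\ge(1+2\theta)^{-1}\inf_{|u|\le1}\psi(w\pm\theta+u).$$
Hence $\|\psi_\pm\|_\theta^2+\|\psi'_\pm\|_\theta^2\lesssim1+\theta$ for both error laws. By Cauchy–Schwarz,
$$\|J_t\|_\theta^2\le E\int\frac{\psi^2(w-tV)}{\psi(w-\theta V)}\,dw\le C.$$
Therefore $\|t\dot J_t\|_\theta+\|t^2\ddot J_t\|_\theta\lesssim(1+\theta)^{3/2}$.

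Let $Y'=Y_z$ if $|Y_z-1|\le z^{-1/2}\log z$, and $Y'=1$ otherwise. For large $z$ we have $\Pr(Y'\ne Y_z)\le z^{-4}$, $|EY'-1|\le1/z$ and $E(Y'-1)^2\le1/z$.

If $\theta\le\sqrt z/\log z$, Taylor's formula with integral remainder gives $\|EJ_{\theta Y'}-J_\theta\|_\theta\lesssim(1+\theta)^{3/2}/z$. Since $h^2$ is at most the chi-squared divergence and $K_{z,\theta}=EJ_{\theta Y_z}$,
$$h^2(K_{z,\theta},J_\theta)\lesssim(1+\theta)^3z^{-2}.$$
For larger $\theta$, use $h^2(K_{z,\theta},J_\theta)\le\|K_{z,\theta}-J_\theta\|_1\le2E|Y_z-1|\le2z^{-1/2}$.

By joint convexity of $h^2$, integration over $G_0$ gives
$$h^2(p_{z,G_0},p_0)\lesssim z^{-2+(3-s)_+/2}\log z+z^{-(s+1)/2}(\log z)^s.\qquad∎$$

**Lemma A.5.** Let $\lambda=1-\beta\zeta$. For every $\delta>0$, (A.1) holds with $b_n=n^{\lambda+\delta}$.

*Proof.* Put $\epsilon^2=n^{-\beta\zeta}$, $T=n^{\lambda/a}$ and $T_0=\epsilon^{-2/s}$. The number $\zeta$ is the minimum of $1/(\beta+1)$ and $s/\{\beta(s+a)+a\}$, and $\beta\le2$. It follows that
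$$n^\zeta\le n^\lambda,\qquad\epsilon^{-1}\le n^\lambda,\qquad n^\zeta T^{-s}\le\epsilon^2,\qquad T_0\le T.$$
Throughout, $z\in[n^\zeta,2n^\zeta]$.

*Discretization.* We replace $G_0$ by a finitely supported $H_0$, piece by piece. On $(0,1]$, round $\theta$ up to a multiple of $\epsilon$. This contributes $O(\epsilon^2)$ to $h^2$, because convexity and the finite Fisher information of $\psi$ give $h^2(K_{z,\theta},K_{z,\theta'})\lesssim(\theta-\theta')^2$.

For $R=1,2,4,\dots\le T_0$, let $f_R$ be the mixture of uniforms given by $G_0$ conditioned on $(R,2R]$, omitting intervals of mass zero. It is constant on $[-R,R]$, vanishes outside $[-2R,2R]$, and is at most $1/(2R)$. Put $n_R=\lceil R^{-s/2}/\epsilon\rceil$. Round $\sqrt{f_R}$ down to a multiple of $\sqrt{f_R(0)}/n_R$, square, and renormalize.

The result is a mixture of at most $n_R$ uniforms with endpoints in $[R,2R]$, at squared Hellinger distance $O(n_R^{-2})$ from $f_R$. Multiplying by $Y_z$ and adding $U$ cannot increase this distance. As $G_0(R,2R]\lesssim R^{-s}$, each of these $O(\log n)$ pieces contributes $O(\epsilon^2)$. Move the remaining mass of $G_0$, which is $O(\epsilon^2)$, to the point $1$.

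Set $H=(1-1/n)H_0+\delta_T/n$. With Lemma A.4,
$$h^2(p_{z,H},p_0)\lesssim\epsilon^2(\log n)^s.$$
The measure $H$ has $O(1/\epsilon)$ atoms. Its sum in Lemma A.2 is $O\{(\epsilon^{-1}+T_0^a)\log n+T^a\}=O(n^\lambda\log n)$.

*Likelihood.* Let $v_z=\log(p_0/p_{z,H})$ and $I=[-T/2,T/2]$. Lemma A.1(b), applied to the atom at $T$, gives $v_z\le C\log n$ on $I$ and $v_z(w)\le Cn^\zeta|w|/T$ off $I$. By (A.3), with $r>1$ close to $s$,
$$\sum_{W_i\notin I}v_z(W_i)\lesssim n^{1+\zeta}T^{-r}\le n^{\lambda+\delta/2}.$$

For the other observations put $t=1/\log n$. For all real $v$,
$$v-1+e^{-v}\lesssim(1+v_+)(1-e^{-v/2})^2,\qquad v^2\lesssim(1+v_+)^2(1-e^{-v/2})^2.$$
Thus $e^{tv}-1\le t(1-e^{-v})+C'(1-e^{-v/2})^2$ when $v\le C\log n$. Also,
$$\int_I(p_0-p_{z,H})\le\int_{I^c}p_{z,H}\le2P_0(I^c)+2h^2(p_{z,H},p_0).$$
It follows that $E\exp\{tv_z(W)1_I(W)\}\le1+C\epsilon^2(\log n)^s$.

Let $\bar\Pi$ be $\Pi_z$ conditioned on $[n^\zeta,2n^\zeta]$, and put $Z=\int\sum_{W_i\in I}v_z(W_i)\,\bar\Pi(dz)$. Jensen's inequality gives $Ee^{tZ}\le\exp\{Cn^\lambda(\log n)^s\}$. By Markov's inequality and Borel–Cantelli, $Z\le n^{\lambda+\delta/2}$ almost surely for large $n$. A second use of Jensen's inequality yields
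$$\int\prod_i(p_{z,H}/p_0)(W_i)\,\bar\Pi(dz)\ge\exp(-Cn^{\lambda+\delta/2}).$$
Combine this with Lemma A.2 and $\Pi_z[n^\zeta,2n^\zeta]\ge e^{-Cn^\lambda}$. ∎

*Proof of Theorem 2(i).* Outside an event of prior probability $Cne^{-cn}$, we have $G(n^{1/a},\infty)\le1/n$. Then $p$ has mass $O(1/n)$ on $|w|>n^{1+1/a}$.

Cover $[0,n^{1+1/a}]$ by $[0,1]$ and $O(\log n)$ dyadic intervals $[R,2R]$. On each, $p$ is monotone and bounded by $\psi(0)$ or $1/R$, respectively. Monotone functions into $[0,1]$ have $L_2$ metric entropy at most $C/u$ at radius $u$, under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to the rescaled $\sqrt p$ on each interval, with $u\asymp\epsilon/\sqrt{\log n}$ and $\epsilon$ as above. The Hellinger entropy of these densities at radius $\epsilon$ is then $O\{(\log n)^{3/2}/\epsilon\}=O(n^\lambda\log^2n)$.

Theorem 7.1 of Ghosal, Ghosh and van der Vaart (2000) now gives tests against those $p$ with $h^2(p,p_0)>\epsilon^2n^\delta$, with both error probabilities at most $\exp(-cn^{\lambda+\delta})$. Since $\lambda<1$, Lemma A.5 with a sufficiently small $\delta$ completes the proof. ∎

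### A.4 Proof of Lemma 1

Write $h=h(p_{z,G},p_0)$.

*The case $s>3$.* The function $\xi(w)=\frac12\int_0^{2\pi}t\cos(tw)/\widehat\psi(t)\,dt$ is bounded, and
$$E\xi(\theta V+U)=\frac1{2\theta}\int_0^{2\pi}\sin(t\theta)\,dt=\frac{\sin^2(\pi\theta)}{\theta^2}=:\chi(\theta).$$
Since $\chi$ vanishes on the support of $G_0$, we get $\int E\chi(\mu Y_z)\,G(d\mu)\lesssim\|p-p_0\|_1\lesssim h$.

By Lemma A.3, there is $c_0>0$ such that either $h\ge c_0$ or $G[c_0,1/c_0]\ge1/2$. Only the second case needs attention. An interval of length $L\le1/c_0$ carries an integral of $\sin^2(\pi\theta)$ of at least $cL^3$. The density of $Y_z$ is at least $c\sqrt z$ on $[1,1+z^{-1/2}]$. So $E\chi(\mu Y_z)\gtrsim1/z$ for $\mu\in[c_0,1/c_0]$, and $h\gtrsim1/z$.

*The case $1<s\le3$.* Let $R$ be the power of two in $[A\sqrt z,2A\sqrt z)$, with $A$ a large constant. We show that $h^2\gtrsim R^{-s-1}$, and may assume $h^2\le R^{-s-1}$.

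For $w\ge0$, the derivative in $w$ satisfies
$$-J_\theta'(w)=\frac{\psi(w-\theta)-\psi(w+\theta)}{2\theta}\ge0.$$
Since $G_0[R-1,R+1]\gtrsim R^{-s}$, we have $-p_0'\ge c_1R^{-s-1}$ on $I=[R-1,R+1]$.

Let $g$ be the density of $\mu Y_z$. Splitting the mixture at $\theta=R/2$ gives, on $I$,
$$-p'\le Ce^{-cR}+R^{-1}\sup_{\theta\ge R/2}g(\theta).$$
For every $y>0$ we have $c_ze^{-z\ell(y)}\lesssim\sqrt z\,\Pr(Y_z>y/2)$. For $y\le2$ this follows from $\Pr(Y_z>1)\ge c$, and for $y>2$ from integrating the density over $[y/2,y]$. Hence $\theta g(\theta)\lesssim\sqrt z\,\Pr(\mu Y_z>\theta/2)$. Moreover,
$$\Pr(\mu Y_z>R/4)\le4\int_{|w|>R/8}p\le8P_0(|W|>R/8)+8h^2\lesssim R^{-s}.$$
Thus $-p'\le Ce^{-cR}+(C/A)R^{-s-1}\le\frac12c_1R^{-s-1}$ on $I$ when $A$ is large.

So $p-p_0$ has slope at least $\frac12c_1R^{-s-1}$ on $I$, and $\int_I|p-p_0|\gtrsim R^{-s-1}$. Unimodality gives $P_0(I)\lesssim R^{-s-1}$. By Cauchy–Schwarz,
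$$\int_I|p-p_0|\le h\{2P_0(I)^{1/2}+h\}\lesssim hR^{-(s+1)/2}.$$
Hence $h^2\gtrsim R^{-s-1}\asymp z^{-\beta}$. ∎

### A.5 Proof of Lemma 2

A *cluster* is a maximal set of indices sharing one value of $\mu_i$. Let $\Pi_n^z$ be the posterior given $z$, and let $Q(x)=\#\{i:|W_i|>x\}$. The next lemma holds for arbitrary data.

**Lemma A.6.** Fix $\eta>0$. There are constants $A,C,c$ such that the following hold for all $z\ge1+\eta$, $n\ge2$ and $x,y,M,b_0\ge1$.

(a) $\Pi_n^z[N(Ax)>C\{Q(x)+x^a+\log n\}]\le n^{-2}$.

(b) If $y\ge Ax$, then
$$\Pi_n^z(\mu_*>y)\le n\exp\Big(Cx^a+C\sum_{|W_i|>x}|W_i|^q-cy^a\Big).$$

(c) The $\Pi_n^z$-probability that $\mu_*\le M$ and some cluster of size at most $b_0$ has its value in $(y,\mu_*)$ is at most $Cb_0(nM)^{b_0}e^{-cy^a}$.

(d) If $x'\ge x$ and $b=Q(x)-Q(x')$, then
$$\Pi_n^z(\mu_*\le x/8)\le\exp\big[C(x')^a+b\{C\log(nx')-c\min(z,x^q)\}\big].$$

(e) If $|W_i|\ge8y$, then $\Pi_n^z(\mu_i\le y,\ 2|W_i|\le\mu_*\le M)\le CnMe^{-c|W_i|/y}$.

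*Proof.* Fix a set $B$ of $b\ge1$ indices and condition on $(\mu_i)_{i\notin B}$. Write $u^{(b)}=u(u+1)\cdots(u+b-1)$ and $\omega=1/(m+n-b)^{(b)}$. Under the prior, the Pólya urn (Blackwell and MacQueen, 1973) gives the conditional probabilities
$$\Pr(\mu_i\in E\text{ for all }i\in B)=\omega\,[mD(E)+\#\{i\notin B:\mu_i\in E\}]^{(b)},$$
$$\Pr(B\text{ is a cluster with value in }d\mu)=\omega\,m(b-1)!\,D(d\mu).$$
The conditional posterior multiplies these weights by $\prod_{i\in B}K_{z,\mu_i}(W_i)$ and normalizes.

Let $F_B(x)$ be the event that $B$ is a cluster with value in $[2x,4x]$. We have $D[2x,4x]\ge e^{-Cx^a}$. Also $\sum_B\Pi_n^z\{F_B(x)\}\le n$, because there are at most $n$ clusters.

(a) For $B\subset\{i:|W_i|\le x\}$, let $E_B$ be the event that $\{i:|W_i|\le x,\ \mu_i>Ax\}=B$. On $E_B$, at most $Q(x)$ values outside $B$ exceed $Ax$. By Lemma A.1(b) and (c), the conditional posterior ratio of $E_B$ to $F_B(x)$ is at most
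$$\frac{\{m+Q(x)\}^{(b)}}{m(b-1)!}\,e^{Cx^a}(C/A)^b\le e^{C\{Q(x)+x^a\}-b}$$
for large $A$. Here we used $(m+Q)^{(b)}\le b!\,2^{\lceil m\rceil+Q+b}$. Sum over all $B$ with $b>C\{Q(x)+x^a\}+3\log n$, and note that $N(Ax)\le Q(x)+b$ on $E_B$.

(b) Compare the event that $B$ is a cluster with value above $y$ to $F_B(x)$. The prior ratio is at most $e^{Cx^a-cy^a}$. For large $A$, Lemma A.1(b) and (c) bound the likelihood ratio by $\exp(C\sum_{|W_i|>x}|W_i|^q)$. Sum over $B$.

(c) If $B$ is such a cluster, then $\mu_*$ is the largest value outside $B$. Compare with the event that all indices in $B$ take this value, whose conditional prior probability is at least $\omega b!$. By Lemma A.1(a), the likelihood ratio is at most $M^b$. So each $B$ contributes at most $mD(y,\infty)M^b$, and there are at most $b_0n^{b_0}$ choices of $B$.

(d) We may assume $b\ge1$. Take $B=\{i:x<|W_i|\le x'\}$. If $\mu_i\le x/8$ on $B$, Lemma A.1(d) bounds the likelihood of $B$ by $\{Ce^{-c\min(z,x^q)}\}^b$. The event $F_B(x')$ has conditional prior probability at least $m(m+n)^{-b}e^{-C(x')^a}$ and likelihood at least $(c/x')^b$. Take the ratio.

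(e) Take $B=\{i\}$. On the event in question, $\mu_*$ is the largest value outside $B$. Setting $\mu_i=\mu_*$ has conditional prior probability at least $1/(m+n)$ and likelihood at least $c/M$. Any $\mu_i\le y$ has likelihood at most $Ce^{-c|W_i|/y}$. ∎

We now prove Lemma 2. By Theorem 1(i) and Lemma A.3, there is $\eta>0$ such that $z\ge1+\eta$ w.h.p., so Lemma A.6 applies.

*Part (i).* For $1\le x\le n^{\tau_0}$, (A.3) gives $Q(x)\lesssim nx^{-r}$, and $x^a+\log n\lesssim nx^{-s}$. Apply Lemma A.6(a) at the powers of two in this range, and use monotonicity of $N$.

*Part (ii).* There are three cases.

If $\kappa=a$, then $\tau=1/s$. By (A.3), eventually no $|W_i|$ exceeds $x=n^{\tau+\delta/2}$. Apply Lemma A.6(b) with $y=n^{\tau+\delta}$.

If $\kappa=q$, then $q<s$. Take $x=n^\tau$, so that $n=x^{s+a-q}$. For $r'\in(q,s)$,
$$\sum_{|W_i|>x}|W_i|^q\lesssim nx^{q-r'}=x^{a+s-r'}.$$
Choose $r'$ near $s$ and apply Lemma A.6(b) with the same $y$.

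If $\kappa=\kappa_0$, then $\zeta=\kappa\tau$ and $\lambda=a\tau$. The prior probability of $\mu_*>n^{\tau+\delta}$ is at most $Cn\exp(-cn^{\lambda+a\delta})$. Apply Lemma A.5.

*Part (iii).* Put $y=n^{\tau_0+\delta}$. By (i), for any $r'\in(1,s)$, w.h.p. every cluster above $y$ has size at most $b_0=Cn^{a\tau_0+(s-r')\tau_0}$. For $r'$ near $s$, $b_0\log n=o(y^a)$. Apply (ii) and Lemma A.6(c) with $M=n^{\tau+\delta}$.

*Part (iv).* Under Condition 2′ there is a constant $A_0$ with $P_0(x<|W|\le A_0x)\gtrsim x^{-s}$ for large $x$. For fixed $u\in(0,1/s)$, Chernoff's bound and Borel–Cantelli give, almost surely for large $n$,
$$Q(n^u)-Q(A_0n^u)\gtrsim n^{1-su}.\tag{A.4}$$
Lemma A.6(d) therefore yields the following implication:
$$0<u<1/s,\quad 0<v\le qu,\quad (s+a)u<1+v\quad\Longrightarrow\quad\sup_{z\ge n^v}\Pi_n^z(\mu_*\le n^u/8)\to0\ \text{ a.s.}\tag{A.5}$$

By Theorem 2(i) and Lemma 1, $z\ge n^v$ w.h.p. for every $v<\zeta$. Take any $u\in(0,\tau)$ and $v=\kappa u$. Then $v<\zeta$ and the hypotheses of (A.5) hold. Hence $\mu_*\ge n^{\tau-\delta}$ w.h.p. for every $\delta>0$.

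Now take $\delta'>0$ with $4\delta'<\tau-\tau_0$, and set $y=n^{\tau_0+\delta'}$ and $x=n^{\tau_0+2\delta'}$. We have shown that $2A_0x\le\mu_*\le n^{\tau+1}$ w.h.p. By Lemma A.6(e) and a union bound, w.h.p. every index with $x<|W_i|\le A_0x$ has $\mu_i>y$. By (iii), all of them have $\mu_i=\mu_*$. By (A.4), the cluster at $\mu_*$ then has size $N_*\gtrsim nx^{-s}\to\infty$.

Given the $\mu_i$, the weight $G\{\mu_*\}$ is $\mathrm{Beta}(N_*,m+n-N_*)$. Its variance is at most its squared mean divided by $N_*$. Thus $G\{\mu_*\}\gtrsim x^{-s}$ w.h.p. Taking $\delta'$ small proves (iv). ∎

### A.6 Proof of Theorem 2(ii) and (iii)

*Part (ii).* Fix $\delta'>0$, and put $y=n^{\tau_0+\delta'}$ and $x_j=yn^{j\delta'}$ for $j=1,2,3$. On the event in Lemma 2(iii), the $G$-mass of $(y,\infty)\setminus\{\mu_*\}$ has conditional mean at most $D(y,\infty)$. This mass is therefore at most $x_3^{-s}/n$ w.h.p.

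Write $\bar P(x)=\int_{|w|>x}p$ and $\nu=G\{\mu_*\}$. Lemma A.1(d) handles the mass below $y$, so w.h.p.
$$\bar P(x_j)=\nu\int_{|w|>x_j}K_{z,\mu_*}+o(x_3^{-s}),\qquad j=1,2,3.$$
Suppose also that $h^2(p,p_0)\le x_3^{-s}n^{-\delta'}$. Since $|\bar P(x)^{1/2}-P_0(|W|>x)^{1/2}|\le h(p,p_0)$, Condition 2′ gives $\bar P(x_j)\asymp x_j^{-s}$ for each $j$. In particular, $\nu\gtrsim x_1^{-s}$.

If $\mu_*\ge4x_2$, Lemma A.1(b) gives $\bar P(x_2)\gtrsim\nu\gtrsim x_1^{-s}$. If $\mu_*<4x_2$, Lemma A.1(d) gives $\bar P(x_3)=o(x_3^{-s})$. Both are contradictions for large $n$. Taking $\delta'$ small proves (ii).

*Part (iii).* Here $\kappa=\kappa_0<\min(a,q)$. Thus $\tau<1/s$, $\zeta=\kappa\tau<q\tau$ and $(s+a)\tau=1+\zeta$. For any $v\in(\zeta,q\tau)$, the hypotheses of (A.5) hold for some $u>\tau$.

On $\{z\ge n^v\}$ we therefore have $\mu_*>n^u/8$ with conditional posterior probability tending to one uniformly. Lemma 2(ii) excludes this, so $z<n^v$ w.h.p. Lemma 1 gives $h^2(p,p_0)\ge cn^{-\beta v}$ w.h.p., and $v$ may be taken arbitrarily close to $\zeta$. ∎
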